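\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{automata,arrows}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bW}{\bar W}
\newcommand{\bpi}{\bar\pi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Critic-Actor Learning with Quasi-Hyperbolic Discounting:\\ Value Iteration or Policy Iteration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
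Under Quasi-Hyperbolic (QH) discounting, a natural target for a learning agent is a Markov Perfect Equilibrium (MPE). Eshwar, Motwani, Roy, and Thoppe proposed a critic-actor algorithm for this target and motivated it by a continuous-time value iteration. We ask whether the algorithm follows that dynamics. For regular stepsizes, we show that it does so in every finite Markov decision process if and only if the critic's stepsize is negligible against $\beta_n/\sum_{k\le n}\beta_k$, where $\beta_n$ is the actor's stepsize. No admissible pair of power laws meets this condition. When the critic's stepsize dominates the threshold, the time averages of the iterates follow \emph{policy} iteration, although the critic is nominally the slower recursion. In this regime, we prove that the averaged policy converges almost surely to the set of MPEs in two classes of problems: those where actions shift the transition law along a single direction, and reversible stopping problems where the same action is always the tempting one. The last iterate is more fragile. Almost surely, it can converge only to an MPE at which a reward--transition covariance matrix has a real, nonnegative spectrum, and every list of positive eigenvalues occurs at some limit. On a four-state example where value iteration is globally stable, in the same stepsize regime, the actor and the critic both fail to converge almost surely, while their averages find the unique MPE.
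\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) usually gives weight $\gamma^n$ to a reward that is $n$ steps away. Quasi-Hyperbolic (QH) discounting \cite{Laib} models a bias towards the present by using the weights $1,\sigma\gamma,\sigma\gamma^2,\ldots$ instead. An agent with these preferences may abandon tomorrow the plan that it finds best today. One therefore looks for a stationary policy from which none of its selves wishes to deviate. Such a policy is called a Markov Perfect Equilibrium (MPE). Every finite Markov Decision Process (MDP) has one, but it may have to randomize \cite{Nowak}.

Eshwar, Motwani, Roy, and Thoppe \cite{EMRT} proposed a model-free algorithm for finding an MPE. It couples a temporal difference critic with stepsize $\alpha_n$ to a softmax actor with stepsize $\beta_n\gg\alpha_n$. The design rests on the principle of \cite{BBG}: a fast critic emulates policy iteration, whereas a fast actor emulates value iteration. Accordingly, the algorithm is explained through a Differential Inclusion (DI) in which the policy is always greedy for the current critic. The guarantee in \cite{EMRT} is conditional: if the iterates converge, their limit is an MPE.

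\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth',auto,semithick,node distance=2.7cm]
\node[state] (0) {$0$};
\node[state] (1) [right of=0] {$1$};
\node[state] (2) [right of=1] {$2$};
\node[state] (3) [right of=2] {$3$};
\path (0) edge[loop left] node{$-r_\star$} (0)
(1) edge node[above]{down, $1$} (0)
(1) edge[bend left] node{up, $-1$} (2)
(2) edge[bend left] node{down, $1$} (1)
(2) edge node{up, $-1$} (3)
(3) edge[loop right] node{$r_\star$} (3);
\end{tikzpicture}
\caption{The ladder MDP. Transitions are deterministic, the labels give actions and rewards, and $r_\star=\frac{(1-\gamma)(2+\gamma)}{\sigma\gamma(1+\gamma)}$.}
\label{fig:ladder}
\end{figure}

Consider the ladder in Fig.~\ref{fig:ladder}. Climbing is costly, descending is pleasant, and the top rung pays forever. Its only MPE tosses a fair coin at states $1$ and $2$, and every solution of the DI converges exponentially fast to the Q-values of this MPE. One would thus expect the algorithm to succeed. Yet, with stepsizes such as $\alpha_n=(n+1)^{-0.9}$ and $\beta_n=(n+1)^{-0.6}$, we show that almost surely neither the actor nor the critic converges, from any initialization. Their running averages, however, do converge to the MPE and its Q-values.

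Our goal is to find out which dynamics the algorithm really follows, and what it can learn as a result. Our contributions, all for stepsizes that satisfy a mild regularity condition, are the following.
\begin{enumerate}
\item The critic tracks the value iteration DI in every MDP exactly when $\alpha_n=o(\eta_n)$, where $\eta_n=\beta_n/\sum_{k\le n}\beta_k\le 1/(n+1)$. If $\alpha_n/\eta_n\to\infty$, the averaged iterates track a policy iteration DI instead.
\item In the latter regime, the averaged policy converges to the set of MPEs in rank-one MDPs and in reversible stopping problems with one-sided temptation. This holds for all $\sigma,\gamma\in(0,1)$ and all initializations. Both examples of \cite{EMRT} have rank one.
\item In every MDP, a limit of the last iterate must satisfy an explicit spectral condition. No further restriction on the nonzero eigenvalues is possible.
\end{enumerate}

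We know of no earlier unconditional convergence or non-convergence result for this algorithm. The closest guarantees that we know concern model-based policy iteration for \emph{entropy-regularized} equilibria. Cao and Wang \cite{CW} prove its convergence for infinite-horizon MDPs under sufficiently strong discounting, and give a two-state example where it cycles under weak discounting. Finite-horizon diffusions are treated in \cite{HYZ}. Our convergence theorem restricts the structure of the MDP, but it is model-free, reaches exact equilibria, and does not restrict the discount factors. For exponential discounting, a softmax actor with a one-step critic is known to converge \cite{LLW}. The algorithm of \cite{BBG} also uses exponential discounting and projects its logits onto a box, so our negative results do not apply to it.

Several of our ideas have precedents. It is known that softmax actors of this type average past critics and are related to optimistic policy iteration \cite{Vieillard,Wagner}, a damped form of policy iteration \cite{Tsitsiklis}. Hofbauer, Sorin, and Viossat \cite{HSV} showed that time averages of replicator dynamics follow best-reply dynamics. We extend this mechanism to a critic that depends bilinearly on the policy and need not equilibrate. Second-order learning dynamics are studied in \cite{LM}, and the instability caused by non-real stiffness eigenvalues is known in mechanics as flutter \cite{Kirillov}.

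\section{Setup, Goal, Algorithm, and Main Results}

\subsection{Setup and Goal}
We consider an MDP with finite state space $\cS$, finite (possibly state-dependent) action sets, transition kernel $\cP$, and reward function $r$. Throughout, $\sigma,\gamma\in(0,1)$ and $\tau:=1-\sigma$. For a table $W$ indexed by state-action pairs, a stationary policy $\pi$, and $u\in\bR^{\cS}$, let
\[
(\pi W)(s)=\sum_a\pi(a|s)W(s,a),\quad (MW)(s)=\max_aW(s,a),\quad (\cP u)(s,a)=\sum_{s'}\cP(s'|s,a)u(s').
\]
The QH Q-value function $Q_\pi$ is the fixed point of the sup-norm $\gamma$-contraction
\[
T^\pi W:=r+\gamma\cP\pi(W-\tau r).
\]
The set of greedy policies for $W$ is $\lambda(W):=\{\pi:\pi W=MW\}$, and the set of MPEs is $\cE:=\{\pi:\pi\in\lambda(Q_\pi)\}$. We want to know when the algorithm follows the first, and when the second, of the DIs
\begin{align}
\dot W&\in\{T^\pi W-W:\pi\in\lambda(W)\},\tag{VI}\label{VI}\\
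\dot W&\in\{Q_\pi-W:\pi\in\lambda(W)\}.\tag{PI}\label{PI}
\end{align}
The DI in \cite{EMRT} is \eqref{VI}.

\subsection{The Algorithm and Its Averages}
The algorithm of \cite{EMRT} starts from arbitrary tables $\theta_0,W_0$ and uses the policy $\pi_n(\cdot|s)=\mathrm{softmax}\,\theta_n(s,\cdot)$ at step $n$. Independently for each $(s,a)$, it draws $s'\sim\cP(\cdot|s,a)$ and $a'\sim\pi_n(\cdot|s')$, and sets
\begin{align*}
W_{n+1}(s,a)&=W_n(s,a)+\alpha_n\big[r(s,a)+\gamma(W_n-\tau r)(s',a')-W_n(s,a)\big],\\
\theta_{n+1}(s,a)&=\theta_n(s,a)+\beta_n\big[W_n(s,a)-(\pi_nW_n)(s)\big].
\end{align*}
We leave it unchanged. With $A_n:=\sum_{k<n}\alpha_k$ and $B_n:=\sum_{k<n}\beta_k$, we define
\[
\bW_n:=\frac1{B_n}\sum_{k<n}\beta_kW_k,\quad \bpi_n:=\frac1{B_n}\sum_{k<n}\beta_k\pi_k,\quad \eta_n:=\frac{\beta_n}{B_{n+1}},\quad \omega_n:=\sqrt{\alpha_n\beta_n},\quad\rho_n:=\sqrt{\frac{\alpha_n}{\beta_n}}.
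\]

\subsection{Main Results}
Two assumptions are in force throughout. The first is that of \cite{EMRT}.
\begin{itemize}
\item[$\cA_1$] \textbf{Stepsizes:} $(\alpha_n)$ and $(\beta_n)$ are decreasing sequences in $(0,1]$ with $\sum\alpha_n=\sum\beta_n=\infty$, $\sum(\alpha_n^2+\beta_n^2)<\infty$, and $\alpha_n/\beta_n\to0$.
\item[$\cA_2$] \textbf{Regularity:} $\alpha_n/\beta_n$ is eventually nonincreasing, $\alpha_n/\alpha_{n+1}=1+o(\omega_n)$, and $\kappa:=\lim\alpha_n/\eta_n$ exists in $[0,\infty]$.
\end{itemize}
Both hold for the power laws
\begin{equation}\label{power}
\alpha_n=(n+1)^{-\alpha},\qquad\beta_n=(n+1)^{-\beta},\qquad \tfrac12<\beta<\alpha\le1.
\end{equation}
Here $\eta_n\sim(1-\beta)/n$, so $\kappa=\infty$ if $\alpha<1$, and $0<\kappa<\infty$ if $\alpha=1$. Replacing $\alpha_n$ by $1/((n+2)\log(n+2))$ gives an example with $\kappa=0$.

Given a bounded sequence $(X_n)$ and steps $(a_n)$, let $X(\cdot)$ linearly interpolate the values $X_n$ at the times $\sum_{k<n}a_k$. We say that $(X_n)$ \emph{tracks} a DI if, whenever $t_j\to\infty$, a subsequence of $X(t_j+\cdot)$ converges locally uniformly on $\bR$ to a solution. We call these limits \emph{limit paths}. The values that they take are exactly the limit points of $X(t)$ as $t\to\infty$.

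\begin{theorem}\label{th:track}
Suppose $\cA_1$ and $\cA_2$ hold.
\begin{itemize}
\item[(i)] If $\kappa=0$, then in every MDP, $(W_n)$ a.s.\ tracks \eqref{VI} with steps $(\alpha_n)$.
\item[(ii)] If $\kappa=\infty$, then in every MDP, $(\bW_n)$ a.s.\ tracks \eqref{PI} with steps $(\eta_n)$.
\item[(iii)] If $\kappa>0$, then in the ladder, $(W_n)$ a.s.\ does not track \eqref{VI}.
\end{itemize}
\end{theorem}

Next, we define two classes of MDPs. Call an action $a$ \emph{dominated} at $s$ if some action $b$ satisfies $Q_\pi(s,b)>Q_\pi(s,a)$ for all $\pi$. An MDP has \emph{rank one} if the vectors $\cP(\cdot|s,a)-\cP(\cdot|s,b)$, over all $s$ and all undominated $a,b$, are multiples of a single vector $d$. Every two-state MDP has rank one.

In a \emph{stopping problem}, the states in a set $\cD$ have the actions $0$ (stop) and $1$ (continue), all other states have one action, and only continuing can lead to a state in $\cD$. For $s,s'\in\cD$, put
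\[
G(s,s'):=\cP(s'|s,1),\qquad\Delta(s):=r(s,1)-r(s,0).
\]
The problem is \emph{reversible} if $m(s)G(s,s')=m(s')G(s',s)$ for some positive weights $m$. This covers birth-death chains, random walks on weighted graphs, and i.i.d.\ offers. Its \emph{temptation is one-sided} if $\Delta>0$ everywhere or $\Delta<0$ everywhere. These cases correspond to the immediate costs and immediate rewards of \cite{OR}.

\begin{theorem}\label{th:avg}
Suppose $\cA_1$ and $\cA_2$ hold with $\kappa=\infty$. Let the MDP have rank one, or be a reversible stopping problem with one-sided temptation. Then, a.s., $\mathrm{dist}(\bpi_n,\cE)\to0$ and $\bW_n-Q_{\bpi_n}\to0$.
\end{theorem}

The last iterate is governed by the \emph{reward--transition covariance matrix}
\[
K_\pi(s,s'):=\mathrm{Cov}_{a\sim\pi(\cdot|s)}\big(r(s,a),\,\cP(s'|s,a)\big),\qquad s,s'\in\cS.
\]

\begin{theorem}\label{th:last}
Suppose $\cA_1$ and $\cA_2$ hold.
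\begin{itemize}
\item[(i)] In every MDP, the following holds a.s. If $\pi_n$ converges to some $\pi$, then $W_n\to Q_\pi$, $\pi\in\cE$, and all eigenvalues of $K_\pi$ are real and nonnegative.
\item[(ii)] Consider a reversible stopping problem in which $\Delta>0$, all eigenvalues of $G$ are positive, and some MPE $\pi^*$ randomizes at every state of $\cD$. For the stepsizes \eqref{power} with $\alpha<1$, we have $\pi_n\to\pi^*$ a.s. Every finite list of positive numbers is the list of nonzero eigenvalues of $K_{\pi^*}$ in such a problem.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:ladder}
The ladder has a unique MPE $\pi^*$, and every solution of \eqref{VI} converges to $Q_{\pi^*}$ exponentially fast. Under $\cA_1$ and $\cA_2$, almost surely, $\pi_n$ does not converge, and
\begin{itemize}
\item[(i)] if $\kappa=0$, then $W_n\to Q_{\pi^*}$;
\item[(ii)] if $0<\kappa<\infty$, then neither $W_n$ nor $\bW_n$ converges;
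\item[(iii)] if $\kappa=\infty$, then $W_n$ does not converge, but $(\bW_n,\bpi_n)\to(Q_{\pi^*},\pi^*)$.
\end{itemize}
\end{theorem}

\begin{remark}
These results do not contradict \cite{EMRT}, where both the identification of the limit and the tracking claim assume convergence. They show that this assumption can fail with probability one even when the DI is globally stable. They also suggest reporting $\bpi_n$ in place of $\pi_n$, which needs no additional samples.
\end{remark}

\section{The Dynamics Behind the Algorithm}

We now explain where $\eta_n$, \eqref{PI}, and $K_\pi$ come from. Let $\cF_n$ be the history up to step $n$, and let $\bE_n:=\bE[\,\cdot\,|\cF_n]$. By induction, $\|W_n\|_\infty\le\max\{\|W_0\|_\infty,2\|r\|_\infty/(1-\gamma)\}$. Hence
\begin{equation}\label{critic}
W_{n+1}=W_n+\alpha_n(T^{\pi_n}W_n-W_n+\xi_{n+1})
\end{equation}
with uniformly bounded martingale differences $\xi_{n+1}$. In particular, $\sum\alpha_n\xi_{n+1}$ and $\sum\beta_n\xi_{n+1}$ converge a.s. We will also use
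\begin{equation}\label{steps}
\sup_n\beta_nB_n\le\sum_k\beta_k^2,\qquad\sum_{k<n}\eta_k\sim\log B_n,\qquad\frac{A_n}{\log B_n}\to\kappa,\qquad\frac{\beta_n}{\beta_{n+1}}=1+o(\omega_n).
\end{equation}
The middle two relations follow from $1-\eta_k=B_k/B_{k+1}$ and $\eta_k\to0$. The last holds because $1\le\beta_n/\beta_{n+1}\le\alpha_n/\alpha_{n+1}$ eventually.

Since softmax ignores shifts that depend only on the state, $\pi_n$ is the softmax of
\[
\vartheta_n:=\theta_0+\sum_{k<n}\beta_kW_k=\theta_0+B_n\bW_n.
\]
So the actor responds to $\bW_n$, which moves with stepsize $\eta_n$.

\begin{lemma}\label{lem:actor}
We have (a) $M\bW_n-\pi_n\bW_n=O(1/B_n)$, and (b) $\sum_{k<n}\beta_k\pi_kW_k=B_nM\bW_n+O(1)$.
\end{lemma}
\begin{proof}
Let $L_n(s)=\log\sum_a\exp\vartheta_n(s,a)$. The difference $L_n-M\vartheta_n$ is bounded, and so is $L_n-\pi_n\vartheta_n$, the entropy of $\pi_n$. This gives (a). Log-sum-exp has a bounded Hessian, so $L_{k+1}-L_k=\beta_k\pi_kW_k+O(\beta_k^2)$. Summing gives (b).
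\end{proof}

Part (b) says that averaging turns the bilinear term $\pi_kW_k$ of \eqref{critic} into a maximum, however much the iterates oscillate. This leads us to define $\Phi(\mu)$, for a policy $\mu$, as the unique solution $W$ of
\begin{equation}\label{Phi}
W=r+\gamma\cP(MW-\tau\mu r).
\end{equation}
The right side is a $\gamma$-contraction in $W$, so $\Phi$ is well defined and Lipschitz. It is the optimal Q-value function of an \emph{exponential} discounter who pays $\tau(\mu r)(s')$ on each arrival at $s'$. Related identities are familiar in consumption models \cite{HL}. The associated fictitious play is
\begin{equation}\tag{FP}\label{FP}
\dot\mu\in\lambda(\Phi(\mu))-\mu.
\end{equation}

\begin{proposition}\label{prop:Phi}
(a) $\mu\in\cE$ if and only if $\mu\in\lambda(\Phi(\mu))$, and then $\Phi(\mu)=Q_\mu$.

(b) Let $\mu(\cdot)$ solve \eqref{FP}. Put $\pi=\mu+\dot\mu$, $W=\Phi(\mu)$, and $u=MW-\tau\mu r$. Then, for almost every $t$,
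\[
\dot W=Q_\pi-W,\qquad\dot u=\pi(Q_\pi-\tau r)-u.
\]
In particular, $W$ solves \eqref{PI}.
\end{proposition}
\begin{proof}
If $\mu\in\lambda(W)$, then \eqref{Phi} reads $W=T^\mu W$. Applying this to $W=\Phi(\mu)$ and to $W=Q_\mu$ gives (a).

For (b), fix a time $t$ at which \eqref{FP} holds and $\mu$, $W$, and $MW$ are differentiable. The nonnegative function $t'\mapsto MW(t')-\pi(t)W(t')$ vanishes at $t$, so $\frac{d}{dt}MW=\pi\dot W$. Thus $u+\dot u=\pi(W+\dot W-\tau r)$. Since $W=r+\gamma\cP u$, we get $W+\dot W=T^\pi(W+\dot W)$, that is, $W+\dot W=Q_\pi$.
\end{proof}

Finally, here is the informal reason for Theorem~\ref{th:last}. The critic is the velocity of the logits, so the logits obey a second-order equation. Near an MPE $\pi$, its stiffness matrix has the nonzero eigenvalues of $\gamma\tau K_\pi$. Its frequency is of order $\omega_n$, while its friction is only of order $\alpha_n=o(\omega_n)$. Such weak friction cannot stabilize a negative or non-real eigenvalue.

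\section{Proofs}
The symbols $c$ and $C$ denote positive constants that may change from line to line. Identities for time derivatives hold almost everywhere.

\subsection{Proof of Theorem~\ref{th:track}}
We use a simple case of the method of \cite{BHS}. It is a statement about a single sample path.

\begin{lemma}\label{lem:track}
Let $F(X,\pi)$ and $\Gamma(X,\pi)$ be continuous, and affine in $\pi$. Let $(X_n)$ be bounded, with $X_{n+1}=X_n+a_n(F(X_n,\pi_n)+\zeta_{n+1})$. Suppose $a_n\to0$, $\sum a_n=\infty$, $\sum a_n\zeta_{n+1}$ converges, and $\Gamma(X_n,\pi_n)\to0$. Then $(X_n)$ tracks $\dot X\in\{F(X,\pi):\Gamma(X,\pi)=0\}$.
\end{lemma}
\begin{proof}
Interpolate $(\pi_n)$ by a step function. The shifted paths $X^j,\pi^j$ satisfy $X^j(t)-X^j(0)-\int_0^tF(X^j,\pi^j)\to0$ and $\Gamma(X^j,\pi^j)\to0$, locally uniformly. Along a subsequence, $X^j$ converges locally uniformly by the Arzel\`a--Ascoli theorem, and $\pi^j$ converges weak-$*$ to a policy-valued function. Both relations pass to the limit because $F$ and $\Gamma$ are affine in $\pi$.
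\end{proof}

Apply this to \eqref{critic} with $\Gamma(W,\pi)=MW-\pi W$. By Lemma~\ref{lem:actor}(a), almost surely,
\begin{equation}\label{impl}
\bW_n-W_n\to0\quad\Longrightarrow\quad(W_n)\text{ tracks \eqref{VI}}.
\end{equation}
Now $\bW_{n+1}-W_{n+1}=(1-\eta_n)(\bW_n-W_n)+O(\alpha_n)$ and $\sum\eta_n=\infty$. If $\alpha_n=o(\eta_n)$, it follows that $\bW_n-W_n\to0$. This proves (i).

For (ii), multiply \eqref{critic} by $\beta_n/\alpha_n$ and sum. Lemma~\ref{lem:actor}(b) gives, a.s.,
\[
\sum_{k<n}\frac{\beta_k}{\alpha_k}(W_{k+1}-W_k)=B_n\big[r+\gamma\cP(M\bW_n-\tau\bpi_nr)-\bW_n\big]+O(1).
\]
As $\beta_k/\alpha_k$ is eventually monotone, summation by parts bounds the left side by $C\beta_{n-1}/\alpha_{n-1}=CB_n\eta_{n-1}/\alpha_{n-1}=o(B_n)$. So the bracket tends to zero, and the contraction property of \eqref{Phi} yields
\begin{equation}\label{close}
\bW_n-\Phi(\bpi_n)\to0.
\end{equation}
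Next, $\bpi_{n+1}=\bpi_n+\eta_n(\pi_n-\bpi_n)$. By \eqref{close} and Lemma~\ref{lem:actor}(a), Lemma~\ref{lem:track} applies with $\Gamma(\mu,\pi)=M\Phi(\mu)-\pi\Phi(\mu)$. Hence $(\bpi_n)$ tracks \eqref{FP}. Statement (ii) now follows from \eqref{close} and Proposition~\ref{prop:Phi}(b).

Statement (iii) is proved with Theorem~\ref{th:ladder}.\qed

\subsection{Proof of Theorem~\ref{th:avg}}
By \eqref{close} and Proposition~\ref{prop:Phi}(a), it suffices to show that every limit path $\mu(\cdot)$ of $(\bpi_n)$ has $\mu(0)\in\cE$.

\begin{lemma}\label{lem:cross}
Let $\Psi$ be a continuous real function of the policy. Suppose that, for all but finitely many levels $l$, there is a sign $\varsigma$ with the following property: along every limit path with $\Psi(\mu(0))=l$, the function $\varsigma\Psi(\mu(t))$ is strictly increasing near $t=0$. Then $\Psi(\bpi_n)$ converges.
\end{lemma}
\begin{proof}
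Otherwise, choose such an $l$, and $\epsilon>0$, with $l\pm\epsilon$ strictly between the lower and upper limits. Along the interpolated sequence, $\Psi$ passes from $l$ to $l-\varsigma\epsilon$ infinitely often. Let $t_j$ be the last time at level $l$ in the $j$th passage. By uniform continuity, the rest of the passage takes at least some fixed time $t_0>0$. A limit path along $(t_j)$ therefore starts at level $l$ and has $\varsigma\Psi\le\varsigma l$ on $[0,t_0]$, a contradiction.
\end{proof}

\emph{Rank one.} A limit path is bounded and defined on all of $\bR$. In the notation of Proposition~\ref{prop:Phi}(b), it thus satisfies
\begin{equation}\label{past}
\mu(0)=\int_{-\infty}^0e^t\pi(t)\,dt,\qquad\Phi(\mu(0))=\int_{-\infty}^0e^tQ_{\pi(t)}\,dt.
\end{equation}
By the second identity, no dominated action is greedy for $\Phi(\mu)$ at any limit point $\mu$.

For undominated $a$, write $\cP(\cdot|s,a)=\cP(\cdot|s,a_s)+\ell(s,a)d$, where $a_s$ is a fixed undominated action. Put $z(\mu):=d\cdot(M\Phi(\mu)-\tau\mu r)$. Up to a term that does not depend on $a$, we have $\Phi(\mu)(s,a)=r(s,a)+\gamma\ell(s,a)z(\mu)$. Let $\Lambda(z)$ be the closed convex set of policies that, at each $s$, maximize $r(s,a)+\gamma\ell(s,a)z$ over the undominated actions. Then $\lambda(\Phi(\mu))=\Lambda(z(\mu))$ at all limit points. Along limit paths, Proposition~\ref{prop:Phi}(b) gives
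\[
\dot z=d\cdot\pi(Q_\pi-\tau r)-z,\qquad\pi\in\Lambda(z).
\]
For $l$ outside a finite set, actions that tie at $z=l$ have equal $r$ and equal $\ell$, and hence equal transition laws. Near such an $l$, the term $d\cdot\pi(Q_\pi-\tau r)$ is therefore a constant, which is its value at some deterministic policy. If we also exclude these finitely many values, then $\dot z$ has a fixed strict sign near $l$. By Lemma~\ref{lem:cross}, $z(\bpi_n)$ converges to some $z^*$. Every limit path then has $\pi(t)\in\Lambda(z^*)$, and \eqref{past} gives $\mu(0)\in\Lambda(z^*)=\lambda(\Phi(\mu(0)))$. So $\mu(0)\in\cE$.

\emph{Stopping problems.} We first fix notation that is also used later. We identify a policy with its vector of continuation probabilities, and multiply vectors entrywise. The \emph{gap} of a table $W$ is $w=W(\cdot,1)-W(\cdot,0)\in\bR^\cD$. Call all entries other than $(s,1)$, $s\in\cD$, \emph{passive}. On these, $T^\pi$ is an affine $\gamma$-contraction that involves neither $\pi$ nor the other entries. So all the tables $Q_\pi$ and $\Phi(\mu)$ have the same passive values. For a policy $p$, the gap of $T^pW$ is
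\begin{equation}\label{gap}
f+\gamma G\big[p(w-\tau\Delta)\big]+e,
\end{equation}
where $f$ is a constant vector and $e$ is a fixed linear function of the errors in the passive entries of $W$. Similarly, the gap $w$ of $\Phi(\mu)$ satisfies
\begin{equation}\label{gapPhi}
w=f+\gamma Gv,\qquad v:=w^+-\tau\Delta\mu.
\end{equation}

In a reversible problem, $G$ is self-adjoint for $\langle x,y\rangle_m=\sum_sm(s)x(s)y(s)$. In the spirit of \cite{MS}, we use a potential. With $w,v$ as in \eqref{gapPhi}, let
\[
\Psi(\mu):=\langle f,v\rangle_m+\frac\gamma2\langle v,Gv\rangle_m-\frac12\langle w^+,w^+\rangle_m.
\]
Along any locally Lipschitz path of policies, $w\frac d{dt}w^+=w^+\frac d{dt}w^+$. Therefore
\begin{equation}\label{pot}
\dot\Psi=\langle w,\dot v\rangle_m-\Big\langle w^+,\frac d{dt}w^+\Big\rangle_m=-\tau\sum_sm(s)\Delta(s)w(s)\dot\mu(s).
\end{equation}
Along \eqref{FP}, we have $w\dot\mu=w^+-w\mu$. This vector is nonnegative, is continuous in $\mu$, and vanishes exactly on $\cE$. Since $\Delta$ has one sign, $\Psi$ is strictly monotone off $\cE$, always in the same direction.

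Along a path inside $\cE$, the coordinate $\mu(s)$ is locally constant wherever $w(s)\ne0$, so \eqref{pot} vanishes. The set $\cE$ is semialgebraic. It thus has finitely many components, each connected by continuous paths that are $C^1$ off a finite set \cite[Ch.~2]{BCR}. Hence $\Psi(\cE)$ is finite, and $\Psi(\bpi_n)$ converges by Lemma~\ref{lem:cross}. So $\Psi$ is constant on every limit path, which forces that path to lie in $\cE$.\qed

\subsection{Proof of Theorem~\ref{th:last}(i)}
Suppose $\pi_n\to\pi$. Lemma~\ref{lem:track}, with $\Gamma(W,\pi')=\pi'-\pi$, shows that $(W_n)$ tracks $\dot W=T^\pi W-W$. Hence $W_n\to Q_\pi$. Then $\bW_n\to Q_\pi$, and Lemma~\ref{lem:actor}(a) gives $\pi\in\cE$.

Now fix $\pi^*\in\cE$ such that $K_{\pi^*}$ has an eigenvalue $\nu\notin[0,\infty)$. We construct an open neighborhood $\cU$ of $(\pi^*,Q_{\pi^*})$ for which all the events
\[
E_N:=\{(\pi_n,W_n)\in\cU\text{ for all }n\ge N\}
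\]
are null. This suffices, because countably many such neighborhoods cover all the offending pairs.

The classical theorem on unstable points \cite{Pemantle} does not apply directly: there are two timescales, the actor has no noise of its own, and the logits may diverge. We instead compare two runs, a device also used for saddle points in \cite{Jin}.

\emph{Step 1: The difference of two runs.} Let two runs, one of them primed, agree up to step $N$ and be conditionally independent afterwards. We condition on $\cF_N$ and use their joint filtration. Let $S$ be the first $n\ge N$ at which either run is outside $\cU$. Put $y_n=\vartheta_n-\vartheta_n'$ and $v_n=W_n-W_n'$, so that $y_{n+1}=y_n+\beta_nv_n$. Define
\[
(\cC y)(s):=\mathrm{Cov}_{a\sim\pi^*(\cdot|s)}\big(r(s,a),y(s,a)\big),\qquad\text{so that } K_{\pi^*}=\cC\cP.
\]
Let $\pi^{(t)}$ be the softmax of $\vartheta_n'+ty_n$. For every table $X$, we have $(\pi_n-\pi_n')X=\int_0^1\mathrm{Cov}_{\pi^{(t)}}(X,y_n)\,dt$. At each state, $\pi^{(t)}$ is proportional to $\pi_n^t(\pi_n')^{1-t}$. It is thus close to $\pi^*$ for $n<S$, however large $y_n$ may be. Moreover, $\mathrm{Cov}_{\pi^*}(Q_{\pi^*},y_n)=0$, since $Q_{\pi^*}(s,\cdot)$ is constant on the support of $\pi^*(\cdot|s)$. Taking $X=W_n'-\tau r$ gives
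\[
(T^{\pi_n}W_n-W_n)-(T^{\pi_n'}W_n'-W_n')=-\gamma\tau\cP\cC y_n+o(1)|y_n|+O(|v_n|),
\]
where the $o(1)$ vanishes as $\cU$ shrinks.

Set $z_n:=\omega_n^{-1/2}(y_n,v_n/\rho_n)$ and $H(y,v):=(v,-\gamma\tau\cP\cC y)$. We have $\beta_n\rho_n=\alpha_n/\rho_n=\omega_n$ and $\rho_n\to0$. Also, $\omega_n$ and $\rho_n$ change by factors $1+o(\omega_n)$ at each step. Consequently, given $\delta>0$, we can take $\cU$ so small and $N$ so large that $\sqrt{\omega_N}\le\delta$ and, for $N\le n<S$,
\begin{equation}\label{zrec}
z_{n+1}=z_n+\omega_n(Hz_n+\varepsilon_n)+\sqrt{\omega_n}\,\chi_{n+1},\qquad|\varepsilon_n|\le\delta|z_n|,\qquad z_N=0.
\end{equation}
Here $\chi_{n+1}$ is $(0,\xi_{n+1}-\xi'_{n+1})$ times a deterministic factor in $[1/2,2]$. The constants below do not depend on $\delta$ or $N$.

\emph{Step 2: The noise excites an unstable direction.} Let $\ell\ne0$ be a complex row vector with $\ell K_{\pi^*}=\nu\ell$, and put $\varphi=\ell\cC$. Then $\varphi\cP=\nu\ell\ne0$ and $\varphi\cP\cC=\nu\varphi\neq0$. The number $-\gamma\tau\nu$ has a square root $\upsilon$ with positive real part, and $(\upsilon\varphi,\varphi)$ is a left eigenvector of $H$ with eigenvalue $\upsilon$. By independence of the samples,
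\[
\bE_n|\varphi\xi_{n+1}|^2=\gamma^2\sum_{s,a}|\varphi(s,a)|^2\,\mathrm{Var}\big[(W_n-\tau r)(s',a')\mid s,a\big].
\]
This is a continuous function of $(\pi_n,W_n)$. Suppose it vanishes at $(\pi^*,Q_{\pi^*})$. Then, whenever $\varphi(s,a)\cP(s'|s,a)\ne0$, the reward $r(s',\cdot)$ is constant on the support of $\pi^*(\cdot|s')$, so row $s'$ of $\cC$ is zero. This gives $\varphi\cP\cC=0$, a contradiction.

Write $z=z^++z^-$ for the decomposition along the real $H$-invariant subspaces whose eigenvalues have positive and nonpositive real parts, respectively. The above left eigenvector annihilates the second subspace. Hence $\bE_n|\chi_{n+1}^+|^2\ge c$ for $n<S$, once $\cU$ is small.

\emph{Step 3: A function that grows.} Give the first subspace an inner product with $\langle z,Hz\rangle\ge c|z|^2$, and let $\phi_+(z)=(1+|z^+|^2)^{1/2}$. This function is Lipschitz, so dropping $\varepsilon_n$ from \eqref{zrec} changes its value by at most $C\delta\omega_n|z_n|$. It is convex, its third derivatives are bounded, and its Hessian on the first subspace is at least $\phi_+^{-3}I$. Using convexity for the displacement $\omega_nHz_n$ and Taylor's formula for the noise, we get, for $n<S$,
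\begin{align*}
\bE_n\phi_+(z_{n+1})-\phi_+(z_n)&\ge\omega_n\Big[\frac{c|z_n^+|^2}{\phi_+(z_n)}+\frac c{\phi_+(z_n)^3}-C\delta(1+|z_n|)\Big]\\
&\ge\omega_n\big[4c_0\phi_+(z_n)-C\delta(1+|z_n|)\big]
\end{align*}
for some $c_0>0$. Next, give the second subspace an inner product with $\langle z,Hz\rangle\le c_0|z|^2$, and let $\phi_-(z)=(R^2+|z^-|^2)^{1/2}$. Drop $\varepsilon_n$ as before and use the concavity of the square root. For a sufficiently large constant $R$,
\[
\bE_n\phi_-(z_{n+1})-\phi_-(z_n)\le\omega_n\big[c_0\phi_-(z_n)+C/R+C\delta|z_n|\big]\le\omega_n\big[2c_0\phi_-(z_n)+C\delta|z_n|\big].
\]
Put $Y=\phi_+-\phi_-/(2R)$, so that $Y(0)=1/2$. Observe that
\[
4c_0\phi_+-2c_0\frac{\phi_-}{2R}=3c_0Y+c_0\Big(\phi_++\frac{\phi_-}{2R}\Big)\ge3c_0Y+c(1+|z|).
\]
We can therefore fix $\delta$, and with it $\cU$, so that $\bE_nY(z_{n+1})\ge(1+3c_0\omega_n)Y(z_n)$ for $N\le n<S$ and all large $N$.

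\emph{Step 4: Escape.} Let $\Pi_n=\prod_{N\le k<n}(1+3c_0\omega_k)$. For $n\le S$, we have $Y(z_n)/\Pi_n\ge\frac12+\Xi_n$, where
\[
\Xi_n:=\sum_{N\le k<n\wedge S}\frac{Y(z_{k+1})-\bE_kY(z_{k+1})}{\Pi_{k+1}}.
\]
Since $Y$ is Lipschitz, this martingale has variance at most $C\sum_k\omega_k/\Pi_{k+1}\le C/(3c_0)$. By Cantelli's inequality, $\Xi_\infty>-1/4$ with probability at least some $c_1>0$ that does not depend on $N$.

On that event, $S=\infty$ would imply $Y(z_n)\ge\Pi_n/4$ for all large $n$. However, $\cA_2$ and \eqref{steps} give
\[
|z_n|\le C\omega_n^{-1/2}\big(\beta_n^{-1}+\rho_n^{-1}\big)=\exp\Big(o\Big(\sum_{k<n}\omega_k\Big)\Big)=o(\Pi_n).
\]
Hence $\bP(E_N|\cF_N)^2=\bP(S=\infty|\cF_N)\le1-c_1$ for all large $N$. For fixed $N_0$, we have $E_{N_0}\subseteq E_N$ when $N\ge N_0$, and $\bP(E_{N_0}|\cF_N)\to\mathbf 1_{E_{N_0}}$ a.s.\ by L\'evy's zero-one law. Thus $\bP(E_{N_0})=0$.\qed

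\subsection{Proof of Theorem~\ref{th:last}(ii)}
In any stopping problem, let $x_n$ and $w_n$ be the gaps of $\theta_n$ and $W_n$, and let $p_n=1/(1+e^{-x_n})$. By \eqref{gap},
\begin{equation}\label{stoprec}
x_{n+1}=x_n+\beta_nw_n,\qquad w_{n+1}=w_n+\alpha_n\big(f+\gamma G[p_n(w_n-\tau\Delta)]-w_n+e_n+\zeta_{n+1}\big),
\end{equation}
where $\zeta_{n+1}$ is the gap of $\xi_{n+1}$. The passive errors follow a linear recursion with a Hurwitz matrix and bounded noise. The mean $b_n$ of a quadratic Lyapunov function for them eventually satisfies $b_{n+1}\le(1-c\alpha_n)b_n+C\alpha_n^2$. As $\alpha<1$, this yields $\bE|e_n|^2=O(\alpha_n)$.

Let $p^*$ represent $\pi^*$. Since $\pi^*$ randomizes everywhere, $Q_{\pi^*}$ has gap zero, so $f=\gamma\tau G[\Delta p^*]$. The drift of $w_n$ is therefore
\[
-Gg_n-w_n+\gamma G[p_nw_n]+e_n,\qquad g_n:=\gamma\tau\Delta(p_n-p^*).
\]
With respect to $\langle\cdot,\cdot\rangle_m$, the vector $g_n$ is the gradient at $x_n$ of
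\[
U(x)=\gamma\tau\sum_sm(s)\Delta(s)\big[\log(1+e^{x(s)})-p^*(s)x(s)\big]+\text{const}.
\]
This function is strictly convex and coercive, and has a bounded Hessian. We normalize its minimum to zero. Let $|w|_*^2=\langle w,G^{-1}w\rangle_m$, which is at least $\langle w,w\rangle_m$ because the eigenvalues of $G$ lie in $(0,1]$. Then
\begin{align*}
U(x_{n+1})&\le U(x_n)+\beta_n\langle g_n,w_n\rangle_m+C\beta_n^2,\\
\bE_n|w_{n+1}|_*^2&\le|w_n|_*^2-2\alpha_n\big(\langle g_n,w_n\rangle_m+(1-\gamma)|w_n|_*^2-C|e_n||w_n|\big)+C\alpha_n^2.
\end{align*}
As for the heavy ball method \cite{GPS}, consider the energy $V_n=U(x_n)+|w_n|_*^2/(2\rho_n^2)$. The cross terms cancel, and $\rho_{n+1}^{-2}-\rho_n^{-2}=o(\beta_n)$ since $\alpha<1$. For large $n$, we obtain
\[
\bE_nV_{n+1}\le V_n-c\beta_n|w_n|^2+C\beta_n|e_n|^2+C\beta_n^2.
\]
The last two terms have summable expectations. So $V_n$ converges a.s.\ \cite{RS}, and $\bE\sum\beta_n|w_n|^2<\infty$. Furthermore,
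\[
\bE_n\langle g_{n+1},w_{n+1}\rangle_m-\langle g_n,w_n\rangle_m\le-c\alpha_n|g_n|^2+C\beta_n\big(|w_n|^2+|e_n|^2+\alpha_n\big).
\]
As $\langle g_n,w_n\rangle_m$ is bounded, $\bE\sum\alpha_n|g_n|^2<\infty$. Thus $\sum\alpha_n(|g_n|^2+|w_n|^2/\rho_n^2)<\infty$ a.s., which gives $\liminf V_n=0$. Hence $V_n\to0$ and $p_n\to p^*$.

For the last claim, take $G=I$ and any $\Delta>0$. Let stopping lead from each $s$ to its own absorbing state. The rewards at these states can be chosen to give $f$ any value, and we take $f=\gamma\tau\Delta/2$. Then $p^*\equiv1/2$ is an MPE, and the nonzero eigenvalues of $K_{\pi^*}$ are the numbers $\Delta(s)/4$.\qed

\subsection{Proof of Theorems~\ref{th:ladder} and~\ref{th:track}(iii)}
The ladder is a stopping problem with $\cD=\{1,2\}$, where continuing means moving to the other state of $\cD$. Its passive values satisfy $Q_\pi(2,\text{up})=-Q_\pi(1,\text{down})=1/(1+\gamma)$. With $q=2p-1$, the gap \eqref{gap} becomes
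\begin{equation}\label{ladgap}
\gamma\big(p_2w_2-\tau q_2,\ p_1w_1+\tau q_1\big)+e.
\end{equation}

\emph{Step 1: The two DIs.} If $p(t)$ is greedy along a locally Lipschitz path $w(t)$, then $|w_i|=q_iw_i$, $w_i^+=p_iw_i$, $\frac d{dt}|w_i|=q_i\dot w_i$, and $\frac d{dt}w_i^+=p_i\dot w_i$. Under \eqref{VI}, the passive errors decay exponentially, and \eqref{ladgap} gives
\[
\frac d{dt}\|w\|_1\le-(1-\gamma)\|w\|_1+\|e\|_1.
\]
So the table with exact passive entries and gap zero is globally exponentially stable. The Q-value function of any MPE is a rest point of \eqref{VI}, and so has gap zero. By \eqref{ladgap}, this happens exactly for $p=(\frac12,\frac12)$, which is therefore the unique MPE $\pi^*$. Theorem~\ref{th:track}(i) now proves statement (i).

Rows $0$ and $3$ of $K_{\pi^*}$ vanish, and its block on $\cD$ is $J/2$, where $J(x_1,x_2):=(-x_2,x_1)$. It thus has the eigenvalues $\pm\mathrm i/2$. By Theorem~\ref{th:last}(i), $\pi_n$ a.s.\ does not converge.

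Next, take a bounded solution of \eqref{PI} on $\bR$. Its passive entries are exact, and $z:=w+\dot w$ satisfies $z_1=\gamma(p_2z_2-\tau q_2)$ and $z_2=\gamma(p_1z_1+\tau q_1)$. For $V=\sum_i(|w_i|+\gamma w_i^+)$, we get
\[
\dot V+V=\sum_i(q_i+\gamma p_i)z_i=2\gamma p_1p_2(z_1+z_2).
\]
The right side vanishes almost everywhere. To see this, note that $z_i=0$ almost everywhere on $\{w_i=0\}$, and consider four cases.
\begin{itemize}
\item If some $w_i<0$, then $p_i=0$.
\item If $w_1,w_2>0$, then $z_1+z_2=\gamma(z_1+z_2)$.
\item If $w=0$, then $z=0$.
\item If $w_i=0<w_j$, the two equations give $|z_j|=\tau$ and $|z_j|\le\gamma\tau$, which is impossible.
\end{itemize}
Hence $\dot V=-V$, and boundedness on $\bR$ forces $w\equiv0$. If $\kappa=\infty$, Theorem~\ref{th:track}(ii) therefore gives $\bW_n\to Q_{\pi^*}$. Then \eqref{close} and \eqref{gapPhi} give $\bpi_n\to\pi^*$, as $G$ is invertible and $\Delta=(-2,2)$.

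\emph{Step 2: The critic does not converge if $\kappa>0$.} If $(W_n)$ converges, it tracks \eqref{VI} by \eqref{impl}. If it tracks \eqref{VI}, then $w_n\to0$ by Step 1. We show that $x_n\to0$ a.s.\ on $\{w_n\to0\}$. Since $\pi_n$ a.s.\ does not converge, this event is then null, which also proves Theorem~\ref{th:track}(iii).

In the ladder, the passive entries evolve deterministically. With $\epsilon_n=e^{-(1-\gamma)A_n}$, we have $|e_n|\le C\epsilon_n$ and $|e_{n+1}-e_n|\le C\alpha_n\epsilon_n$. Let $q(x)=\tanh(x/2)$, entrywise. For large $n$, define $x_n^\circ$ by $\gamma\tau Jq(x_n^\circ)=-e_n$. Then $x_n^\circ\to0$ and $|x_n^\circ-x_{n-1}^\circ|\le C\alpha_n\epsilon_n$. All sums below start at a large fixed index. Introduce the $\cF_n$-measurable vectors
\[
y_n=x_{n+1}-x_n^\circ,\qquad\hat q_n=q(x_{n+1})-q(x_n^\circ),\qquad h_n=Jy_n+\hat q_n.
\]
By \eqref{stoprec} and \eqref{ladgap},
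\[
w_{n+1}-w_n=\alpha_n\big(\gamma\tau J\hat q_n+O(|w_n|)+\zeta_{n+1}\big).
\]
We study $Z_n:=B_n\langle h_{n-1},w_n\rangle$, a modified angular momentum, whose increment is
\[
Z_{n+1}-Z_n=B_{n+1}\langle h_n,w_{n+1}-w_n\rangle+\beta_n\langle h_n,w_n\rangle+B_n\langle h_n-h_{n-1},w_n\rangle.
\]
Put $\psi(y)=\min\{|y|,|y|^2\}$. For the first term, $\langle h_n,J\hat q_n\rangle=\langle y_n,\hat q_n\rangle\ge c\psi(y_n)$ and $|h_n|\le2|y_n|$. For the second, $\beta_n\le C\alpha_nB_n$ because $\kappa>0$. For the third, $\langle Jw_n,w_n\rangle=0$ and
\[
\langle q(x_{n+1})-q(x_n),w_n\rangle\ge c\beta_n|w_n|^2\mathbf 1_{\{|y_n|\le1\}}.
\]
Together, these give
\begin{equation}\label{Zinc}
Z_{n+1}-Z_n\ge cD_n-C\alpha_nB_n(|y_n|+\epsilon_n)|w_n|+I_{n+1},
\end{equation}
where
\[
D_n:=B_n\big(\alpha_n\psi(y_n)+\beta_n|w_n|^2\mathbf 1_{\{|y_n|\le1\}}\big),\qquad I_{n+1}:=\alpha_nB_{n+1}\langle h_n,\zeta_{n+1}\rangle.
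\]
Let $\Sigma_n=\sum_{k<n}D_k$. We bound the noise and the two error terms in \eqref{Zinc} in turn.

In $\langle Jy_n,\zeta_{n+1}\rangle$, the coordinate $y_n(i)$ multiplies the noise from the action sampled at state $i$. The conditional variance of that noise is at most $Cp_n(i)(1-p_n(i))\le Ce^{-|y_n(i)|}$. Hence $\bE_nI_{n+1}^2\le C(\alpha_nB_n)^2\min\{1,|y_n|^2\}\le CD_n$, by \eqref{steps}. A square-integrable martingale converges a.s.\ where its predictable variation is finite, and is a.s.\ of smaller order than this variation elsewhere \cite[Ch.~12]{Williams}. Thus $\sum_{k<n}I_{k+1}=O(1)+o(\Sigma_n)$ a.s.

From now on, we work on $\{w_n\to0\}$. The quantity $\alpha_nB_n|y_n||w_n|$ is at most $|w_n|D_n$ if $|y_n|>1$, and at most $\rho_nD_n$ otherwise. So
\begin{equation}\label{small}
\alpha_nB_n|y_n||w_n|=o(D_n).
\end{equation}
The same case distinction and Young's inequality show that the term with $\epsilon_n$ in \eqref{Zinc} is eventually at most $cD_n/2+C(\alpha_n/\eta_n)\alpha_n\epsilon_n^2$. The last expression is summable, because $\sum\alpha_n\epsilon_n<\infty$ and $(\alpha_n/\eta_n)\epsilon_n$ is bounded. This boundedness is clear if $\kappa<\infty$. If $\kappa=\infty$, it follows from $\alpha_n/\eta_n\le CB_n=e^{o(A_n)}$.

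Suppose that $\Sigma_n\to\infty$. Sum \eqref{Zinc}, and use $|h_n-h_{n-1}|\le C\beta_n$ with \eqref{steps}. For large $n$, this gives
\[
c\Sigma_n\le Z_n\le C+2B_n|y_n||w_n|.
\]
By \eqref{small}, $\alpha_n\Sigma_n=o(\Sigma_{n+1}-\Sigma_n)$, and so $(\log\Sigma_n)/A_n\to\infty$. On the other hand, the same display gives $\Sigma_n\le CB_n^2$, and $\log B_n=O(A_n)$ because $\kappa>0$. This is a contradiction.

Therefore $\sum\beta_n\psi(y_n)\le C\sum D_n<\infty$. As $|y_{n+1}-y_n|\le C\beta_n$ and $\sum\beta_n=\infty$, each late visit to $\{|y|\ge\epsilon\}$ makes the tail of this series at least a positive constant depending only on $\epsilon$. Hence $y_n\to0$ and $x_n\to0$, as claimed.

\emph{Step 3: The averaged critic if $0<\kappa<\infty$.} Suppose $\bW_n\to W$. Fix $\epsilon>0$, and let $n'$ be the first index with $B_{n'}\ge(1+\epsilon)B_n$. The weighted average of $W_n,\ldots,W_{n'-1}$ is $(B_{n'}\bW_{n'}-B_n\bW_n)/(B_{n'}-B_n)$, which tends to $W$. These iterates differ from $W_n$ by at most $C(A_{n'}-A_n)\le C\epsilon+o(1)$, since $\kappa<\infty$. Thus $W_n\to W$, which has probability zero by Step 2.\qed

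\section{The Inventory Example}

We now apply our results to the inventory problem simulated in \cite{EMRT}, where $\sigma=0.3$ and $\gamma=0.9$. The manager raises the stock from $s\in\{0,1,2\}$ to a level $j\in\{s,\ldots,2\}$. We take $r$ to be the expected daily profit. For $j=0,1,2$, it equals $500s$, $500s+115$, and $500s+40$, and the next state has the law $(1,0,0)$, $(0.7,0.3,0)$, and $(0.5,0.2,0.3)$, respectively.

First, the level $j=0$ is dominated. Let $V$ be the exponentially discounted value function of any policy $\pi$. Rewards lie in $[0,1040]$, and any two transition laws are within $1/2$ in total variation. So $\max V-\min V\le1040/0.55<1900$, and
\[
V(1)-V(0)\ge540-115-0.45\cdot1900=-430.
\]
It follows that $Q_\pi(0,1)-Q_\pi(0,0)=115+0.081\,(V(1)-V(0))>0$. The MDP thus has rank one, with $d=(-0.2,-0.1,0.3)$.

Next, consider a policy that avoids $j=0$, and let $p_s$ be its probability of choosing $j=2$ at $s\in\{0,1\}$. The advantage $w$ of level $2$ over level $1$ is the same at both states. The equation $Q_\pi=T^\pi Q_\pi$ gives
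\[
(0.73+0.18p_0+0.09p_1)\,w=6.675-4.725\,(2p_0+p_1).
\]
At an MPE, $w>0$ would force $p_0=p_1=1$, and $w<0$ would force $p_0=p_1=0$. Both contradict this equation. Hence $\cE$ is the segment
\[
\{(p_0,p_1)\in[0,1]^2:2p_0+p_1=89/63\}.
\]
The three equilibria reported in \cite{EMRT} are $(0.47,0.47)$, $(0.2,1)$, and $(0.7,0)$. Up to rounding, they are the symmetric point and the two ends of this segment. By Theorem~\ref{th:avg}, $\bpi_n$ approaches the segment a.s.\ from every initialization whenever $\kappa=\infty$. Finally, $K_\pi$ has rank one on the segment, with trace $15p_0(1-p_0)+7.5p_1(1-p_1)>0$. So the obstruction of Theorem~\ref{th:last}(i) is absent here, which is consistent with the convergence seen in those simulations.

\section{Conclusion and Future Directions}
For the algorithm of \cite{EMRT} with regular stepsizes, the choice between value iteration and policy iteration is decided by $\alpha_n/\eta_n$, and not by $\alpha_n/\beta_n$. When $\alpha_n/\eta_n\to\infty$, averaging finds exact equilibria in two classes of MDPs, and also in an example where the last iterate almost surely fails. We have not shown that the averages converge in every MDP, nor that the spectral condition alone suffices for the last iterate to converge. Other open directions are the limiting dynamics for $0<\kappa<\infty$, convergence rates, and asynchronous sampling.

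\end{document}
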